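\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How far from Cauchy? A sum rule for the Kullback--Leibler distance and Bahadur efficient goodness-of-fit tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Kullback--Leibler distance from any non-degenerate distribution to the Cauchy family equals an explicit series of weighted $L^2$-norms. The series involves neither a density nor a minimization over location and scale, and its $j$th term has an unbiased estimator based on $4j$ observations. The first term already characterizes the family. The partial sums lead to goodness-of-fit tests that need no parameter estimator and no choice of weight function. We find all eigenvalues of their limit null distributions and bound their exact Bahadur slopes at fixed alternatives. The efficiency tends to one with the number of terms, and a data dependent choice of that number is Bahadur optimal against every alternative.
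\end{abstract}

\section{Introduction}
Let C$(\alpha,\beta)$ be the Cauchy distribution with density $\beta/\{\pi(\beta^2+(x-\alpha)^2)\}$, and put $\mathcal C=\{\mathrm C(\alpha,\beta):\alpha\in\R,\beta>0\}$. Given independent observations $X_1,\ldots,X_n$ of a random variable $X$ with law $F$, we consider the hypothesis
\[
H_0:\ F\in\mathcal C .
\]
The difficulty of detecting an alternative $F$ is measured by
\[
K(F)=\inf_{\alpha,\beta}\KL\big(F\,\|\,\mathrm C(\alpha,\beta)\big),
\]
where $\KL$ is the Kullback--Leibler divergence. No $p$-value can decay at an exponential rate greater than $K(F)$, and the fraction of this rate that a test attains is its Bahadur efficiency, see \cite{Ba,Ra}.

Most tests of $H_0$ standardize the data by estimators of $\alpha$ and $\beta$. This is true of the characteristic function tests in \cite{GH,MT}, of the entropy tests in \cite{MZ}, and of the tests of Ebner, Eid and Klar \cite{EEK}, which rest on a Stein characterization of C$(0,1)$. Other characterizations are used in \cite{GL,Li,Me,Ta}. The simulations in \cite{EEK} show that power depends strongly on the estimator and on the weight function. That paper closes by asking for the limiting eigenvalues, for Bahadur efficiencies and for a data dependent tuning parameter. For the spherical Cauchy model, which on the circle is equivalent to $\mathcal C$, Bol\'on and Paindaveine \cite{BP} recently combined maximum likelihood estimation with uniformity statistics. They obtained the null spectrum, consistency and local power. Efficiency at a fixed alternative is harder, because it requires large deviations. For weighted $L^2$-tests with estimated parameters one therefore usually settles for local, approximate slopes, see \cite{MMO}.

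We take up the three questions of \cite{EEK} with a different class of statistics. It comes from the fact that $K(F)$ is itself a sum of weighted $L^2$-norms.

For a bounded complex random variable $W$, let $M(u)=\sum_{k\ge0}\E[W^k]u^k$, and write $[u^w]$ for the coefficient of $u^w$. The free cumulants of $W$ (see \cite{NS}) are $\kappa_1(W)=\E W$ and
\begin{equation}\label{eq:kappa}
\kappa_w(W)=-\frac1{w-1}[u^w]M(u)^{1-w},\qquad w\ge2 .
\end{equation}
For example, $\kappa_2=\E(W-\E W)^2$ and $\kappa_4=\E(W-\E W)^4-2\kappa_2^2$. We use nothing about them beyond this definition. Let $\HH$ be the upper half-plane and $A$ the area measure, and define
\begin{equation}\label{eq:Delta}
\Delta_j(F)=2b_{2j}\int_\HH\Big|\kappa_{2j}\Big(\frac1{X-z}\Big)\Big|^2(2\im z)^{4j-2}\dd A(z),\qquad
b_w=\frac{2w-1}{\pi\binom{2w-2}{w-1}}.
\end{equation}

\begin{theorem}\label{thm:sum}
If $F$ is not a point mass, then, as an identity in $[0,\infty]$,
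\begin{equation}\label{eq:sum}
K(F)=\sum_{j=1}^\infty\Delta_j(F).
\end{equation}
Moreover, $\Delta_1(F)=0$ if and only if $F\in\mathcal C$.
\end{theorem}

\begin{proof}
\emph{Step 1: passage to the circle.} For $w\ge2$, the number $(1-w)\kappa_w(W)$ equals $(2\pi i)^{-1}\oint(\E[(x-W)^{-1}])^{1-w}\dd x$, taken over a large circle. Hence $\kappa_w$ is translation invariant, and $\kappa_w(cW+d)=c^w\kappa_w(W)$. Every M\"obius map $\gamma$ satisfies
\begin{equation}\label{eq:mob}
\frac1{\gamma(x)-\gamma(z)}=\frac1{\gamma'(z)}\,\frac1{x-z}+\text{a term not depending on }x .
\end{equation}
Let $\DD$ be the unit disc, $\TT$ its boundary and $\sigma$ the uniform law on $\TT$. Let $\gamma$ map $\HH$ onto $\DD$, and let $\mu$ be the law of $\zeta=\gamma(X)$. Put
\[
N_w(\mu)=b_w\int_\DD\Big|\kappa_w\Big(\frac1{\zeta-z}\Big)\Big|^2(1-|z|^2)^{2w-2}\dd A(z),\qquad w\ge1 .
\]
Since $1-|\gamma(z)|^2=2|\gamma'(z)|\im z$, a change of variables gives
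\begin{equation}\label{eq:inv}
\Delta_j(F)=2N_{2j}(\mu)\quad\text{for every such }\gamma .
\end{equation}
Recall from \cite{Mc} that $\gamma$ carries C$(\alpha,\beta)$ to the law with $\sigma$-density $P_v(\zeta)=(1-|v|^2)/|\zeta-v|^2$, where $v=\gamma(\alpha+i\beta)$.

\emph{Step 2: the entropy as a sum of squares.} Let
\[
c_k=\int\zeta^{-k}\dd\mu,\qquad a(z)=\sum_{k\ge1}c_kz^k,\qquad a_{j,k}=[z^k]a(z)^j .
\]
Then $(1-e^{-ta(z)})/t=\sum_{k\ge1}p_k(t)z^k$, where
\[
p_k(t)=\sum_{j=1}^k\frac{(-t)^{j-1}}{j!}a_{j,k}=\sum_{l=0}^{k-1}y_{k,l}L_l(t).
\]
Here $L_l(t)=\sum_s\binom ls(-t)^s/s!$ are the Laguerre polynomials, which are orthonormal for $e^{-t}\dd t$ on $(0,\infty)$. The second equality defines a vector $y_k\in\mathbb C^k$. Comparing coefficients, we get
\begin{equation}\label{eq:ay}
a_{j,k}=j\sum_{l=0}^{k-1}\binom l{j-1}y_{k,l}.
\end{equation}
For a complex number $a$ with $\re a>-1/2$, integration by parts and Frullani's formula give
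\[
\int_0^\infty\Big|\frac{1-e^{-ta}}t\Big|^2e^{-t}\dd t=(1+2\re a)\log(1+2\re a)-2\re\{(1+a)\log(1+a)\}.
\]
For $0<r<1$, the Poisson integral $1+2\re a(r\zeta)$ of $\mu$ is the positive density of a law $\mu_r$. Insert $a=a(r\zeta)$ and integrate with respect to $\sigma$. The last term is harmonic and vanishes at the origin, so its integral is zero. Parseval's identity yields $\KL(\mu_r\|\sigma)=\sum_kr^{2k}\|y_k\|^2$.

As $\mu_r$ is an average of rotations of $\mu$, convexity gives $\KL(\mu_r\|\sigma)\le\KL(\mu\|\sigma)$. Also $\mu_r\to\mu$ weakly as $r\uparrow1$. By lower semicontinuity of $\KL$,
\begin{equation}\label{eq:KL}
\KL(\mu\|\sigma)=\sum_{k\ge1}\|y_k\|^2 .
\end{equation}

\emph{Step 3: a change of basis.} For $0\le d\le k-1$, consider the discrete Chebyshev polynomials
\[
Q_{d,k}(l)=\sum_{s=0}^d\frac{(-d)_s(d+1)_s(-l)_s}{(1-k)_s\,s!^2},
\]
where $(x)_s$ is the rising factorial. These are the Hahn polynomials with both parameters zero, see \cite[Section 9.5]{KLS}. Their value vectors on $\{0,\ldots,k-1\}$ form an orthogonal basis of $\mathbb C^k$, and
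\begin{equation}\label{eq:Hahn}
\|Q_{d,k}\|^2=\frac{(k+d)!\,(k-1-d)!}{(2d+1)\,(k-1)!^2},\qquad Q_{d,k}(k-1-l)=(-1)^dQ_{d,k}(l).
\end{equation}
Put $g(z)=a(z)/z=\E[(\zeta-z)^{-1}]$. For $W=1/(\zeta-z)$ we have $M(u)=1+ug(z+u)$. The binomial series in \eqref{eq:kappa} gives
\[
\kappa_w\Big(\frac1{\zeta-z}\Big)=\sum_{j=1}^w\frac{(-1)^{j-1}(w)_{j-1}}{j!}\,[u^{w-j}]g(z+u)^j,
\]
which also holds for $w=1$. For $k\ge w$, the coefficient of $z^{k-w}$ in this function is
\begin{equation}\label{eq:coef}
\sum_{j=1}^w\frac{(-1)^{j-1}(w)_{j-1}}{j!}\binom{k-j}{w-j}a_{j,k}=\binom{k-1}{w-1}\langle y_k,Q_{w-1,k}\rangle .
\end{equation}
The equality follows from \eqref{eq:ay} on putting $s=j-1$, because
\[
\binom{k-1-s}{w-1-s}=\binom{k-1}{w-1}\frac{(1-w)_s}{(1-k)_s},\qquad(-1)^s\binom ls=\frac{(-l)_s}{s!}.
\]
The monomials are orthogonal for every radial weight, and by \eqref{eq:Hahn}
\[
b_w\binom{k-1}{w-1}^2\int_\DD|z|^{2(k-w)}(1-|z|^2)^{2w-2}\dd A=\frac{(2w-1)(k-1)!^2}{(k+w-1)!\,(k-w)!}=\frac1{\|Q_{w-1,k}\|^2}.
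\]
Consequently,
\begin{equation}\label{eq:Nw}
N_w(\mu)=\sum_{k\ge w}\frac{|\langle y_k,Q_{w-1,k}\rangle|^2}{\|Q_{w-1,k}\|^2}.
\end{equation}
Let $J$ be the reflection $l\mapsto k-1-l$, acting on $\mathbb C^k$. By \eqref{eq:Hahn}, the orthogonal projection onto the span of the $Q_{d,k}$ with odd $d$ is $(I-J)/2$. Thus \eqref{eq:inv} and \eqref{eq:Nw} give
\begin{equation}\label{eq:odd}
\sum_{j\ge1}\Delta_j(F)=\frac12\sum_{k\ge1}\|y_k-Jy_k\|^2 .
\end{equation}

\emph{Step 4: the closest Cauchy law.} Suppose that $F$ is continuous. We have $\KL(\mu\|P_v\sigma)=\KL(\mu\|\sigma)+\ell(v)$, where $\ell(v)=-\int\log P_v\dd\mu$ is finite and continuous on $\DD$. Choose $\varepsilon\in(0,1)$ such that every disc of radius $\varepsilon$ has $\mu$-mass at most $1/4$. Then
\[
\ell(v)\ge\tfrac12\log(1-|v|)+2\log\varepsilon-\log(1-|v|^2)\longrightarrow\infty\quad\text{as }|v|\to1,
\]
so $\ell$ attains its minimum. As a function of $(\alpha,\beta)$, $\ell$ depends on $\gamma$ only through an additive constant. We may therefore choose $\gamma$ so that the minimum is at $v=0$. Then $K(F)=\KL(\mu\|\sigma)$. Moreover, $\ell(v)=-2\re(c_1v)+O(|v|^2)$ forces $c_1=0$.

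Since $c_1=0$, we have $a_{j,k}=0$ for $j>k/2$. Hence $p_k$ has degree at most $k/2-1$, and $y_k$ is supported on $\{l\le k/2-1\}$. The vector $Jy_k$ is supported on $\{l\ge k/2\}$, so $\|y_k-Jy_k\|^2=2\|y_k\|^2$. Now \eqref{eq:KL} and \eqref{eq:odd} prove \eqref{eq:sum}.

\emph{Step 5: atoms and the characterization.} Suppose that $F$ has an atom of mass $p\in(0,1)$ at $x_0$. As $z\to x_0$ in the cone $|\re z-x_0|\le\im z$, dominated convergence gives $(x_0-z)^2\kappa_2(1/(X-z))\to p(1-p)$. The integral defining $\Delta_1$ diverges on this cone, and both sides of \eqref{eq:sum} are infinite.

If $F\in\mathcal C$, then $\Delta_1(F)=0$ by \eqref{eq:sum}. Conversely, $\Delta_1(F)=0$ means that the Stieltjes transform $s(z)=\E[(X-z)^{-1}]$ solves $s'=s^2$. As $s$ maps $\HH$ into $\HH$, it follows that $s(z)=1/(\alpha-i\beta-z)$ with $\beta\ge0$. The case $\beta=0$ is a point mass, and otherwise $F=\mathrm C(\alpha,\beta)$.
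\end{proof}

\begin{remark}
The characterization by $s'=s^2$ goes back to Van Assche \cite{VA}. The centring $c_1=0$ is the population likelihood equation, see \cite{Mc,BP}. To our knowledge, the identity \eqref{eq:sum} is new. Sum rules of Szeg\H{o} type, see \cite{GNR}, concern the divergence in the opposite direction and a single reference law.

Equations \eqref{eq:KL} and \eqref{eq:Nw} also show that $\KL(\mu\|\sigma)=\sum_{w\ge1}N_w(\mu)$ for every law $\mu$ on $\TT$. The first term $N_1=\sum_k|c_k|^2/k$ is the logarithmic energy. We thus obtain the logarithmic Hardy--Littlewood--Sobolev inequality on the circle \cite{CL}, which is dual to the Lebedev--Milin inequality, with an exact remainder. If $c_1=0$, the terms with odd $w$ make up exactly half of the sum. Keeping only $N_1$ gives the dual form of an inequality in \cite{OPS}.
\end{remark}

\subsection{A hierarchy of tests without estimated parameters}
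The cumulant $\kappa_w(W)$ is a polynomial of weight $w$ in the moments of $W$. Replace each product $\E W^{k_1}\cdots\E W^{k_s}$ by $v_1^{k_1}\cdots v_s^{k_s}$ and symmetrize over $v_1,\ldots,v_w$. This gives a homogeneous polynomial $R_w$ of degree $w$ with $\E R_w(W_1,\ldots,W_w)=\kappa_w(W)$ for independent copies of $W$. For $w=2j$ and distinct $x_1,\ldots,x_{2w}$, let
\[
H_j(x_1,\ldots,x_{2w})=2b_w\re\int_\HH R_w\Big(\big(\tfrac1{x_s-z}\big)_{s\le w}\Big)\,\overline{R_w\Big(\big(\tfrac1{x_s-z}\big)_{s>w}\Big)}\,(2\im z)^{2w-2}\dd A(z).
\]
Let $U_{n,j}$ be the average of $H_j$ over all ordered $4j$-tuples of observations with distinct indices. For $n\ge4m$, we reject $H_0$ for large values of
\[
S_{n,m}=U_{n,1}+\cdots+U_{n,m},\qquad\text{which estimates}\qquad D_m(F)=\Delta_1(F)+\cdots+\Delta_m(F).
\]
A sample with ties is assigned the value $+\infty$. By Lemma \ref{lem:kernel}, the kernels are finite and M\"obius invariant, and $S_{n,m}$ is unbiased for $D_m(F)$ whenever $K(F)<\infty$. In particular, the null distribution of $S_{n,m}$ does not depend on $(\alpha,\beta)$.

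The first member of the hierarchy has a simple form and can be computed in $O(n^2)$ operations.

\begin{theorem}\label{thm:first}
If $\varphi$ is the characteristic function of $F$, then
\begin{equation}\label{eq:cf}
\Delta_1(F)=6\int_0^\infty\Big|\varphi(t)-\int_0^1\varphi(st)\varphi((1-s)t)\dd s\Big|^2\frac{\mathrm dt}t .
\end{equation}
The statistic $S_{n,1}$ is the average, over all quadruples $x_1<x_2<x_3<x_4$ from the sample, of
\begin{equation}\label{eq:h}
h(\rho)=-(1-\rho+\rho^2)\Big(\frac{\log\rho}{1-\rho}+\frac{\log(1-\rho)}\rho\Big)-3,\qquad\rho=\frac{(x_2-x_1)(x_4-x_3)}{(x_3-x_1)(x_4-x_2)}.
\end{equation}
With $B_{jk}=n-1-(X_j-X_k)\sum_{l\ne j}(X_j-X_l)^{-1}$, we have
\begin{equation}\label{eq:fast}
S_{n,1}=\frac{6\,(n-4)!}{n!}\sum_{j\ne k}\big\{(n-1)(n-2)-2B_{jk}B_{kj}\big\}\log|X_j-X_k|-3 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\nu_{12}$ be the uniform law between $x_1$ and $x_2$ minus $(\delta_{x_1}+\delta_{x_2})/2$. Since $R_2(v_1,v_2)=(v_1-v_2)^2/2$,
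\[
R_2\Big(\frac1{x_1-z},\frac1{x_2-z}\Big)=-\int\frac{\nu_{12}(\mathrm dx)}{(x-z)^2}=\int_0^\infty te^{itz}\int e^{-itx}\nu_{12}(\mathrm dx)\dd t .
\]
Take expectations and apply Plancherel's theorem in $\re z$. Since $\int_0^\infty y^2e^{-2ty}\dd y=1/(4t^3)$, we get \eqref{eq:cf}. The same calculation applies to $H_1$ if we replace $z$ by $z+i\varepsilon$ in both factors $R_2$. Frullani's formula and $\varepsilon\downarrow0$ then give
\[
H_1(x_1,\ldots,x_4)=-6\iint\log|x-y|\,\nu_{12}(\mathrm dx)\,\nu_{34}(\mathrm dy).
\]
By invariance and continuity, it suffices to evaluate this for $\{x_1,x_2\}=\{-1,1\}$, $x_3=\tau$ and $x_4\to\infty$. The inner integral is $q(y)=\frac y2\log|\frac{y+1}{y-1}|-1$, which is integrable and vanishes at infinity. So the value is $3q(\tau)$. In invariant form,
\[
H_1=\frac32\,\tau\log|\chi|-3,\qquad\chi=\frac{(x_1-x_3)(x_2-x_4)}{(x_1-x_4)(x_2-x_3)},\qquad\tau=\frac{\chi+1}{\chi-1}=1-2\,\frac{x_3-x_2}{x_1-x_2}\,\frac{x_1-x_4}{x_3-x_4}.
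\]
Up to inversion, the three ways of pairing a sorted quadruple give $\chi=\rho$, $1-\rho$ and $-\rho/(1-\rho)$. Averaging yields \eqref{eq:h}.

Exchanging $x_1$ with $x_2$, or $x_3$ with $x_4$, changes the sign of $\tau$. Hence $S_{n,1}+3$ is the average of $6\tau\log|x_1-x_3|$. For $(x_1,x_3)=(X_j,X_k)$, the sum of $\tau$ over the two remaining indices is $(n-2)(n-3)-2\{B_{jk}B_{kj}-(n-2)\}$. This proves \eqref{eq:fast}.
\end{proof}

Section 2 gives the limit null distributions, and Section 3 treats consistency and efficiency. Section 4 evaluates the efficiency bound for some alternatives. The remaining proofs are in the appendix.

\section{The limit null distribution and its eigenvalues}
The eigenvalues are the same numbers that appeared in the change of basis above.

\begin{theorem}\label{thm:null}
Let $E_2,E_3,\ldots$ be independent standard exponential variables. Under $H_0$, for each $m\ge1$,
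\[
nS_{n,m}\overset{\mathcal D}{\longrightarrow}\sum_{k=2}^\infty\lambda_{k,m}(E_k-1),\qquad\lambda_{k,m}=1-\prod_{s=0}^{2m-1}\frac{k-2-s}{k+s}.
\]
\end{theorem}

The proof is in Appendix \ref{app:null}. The weights equal one for $2\le k\le2m+1$ and are smaller thereafter. For $m=1$ they are $6(k-1)/\{k(k+1)\}$, and the limit law has variance $30\pi^2-288$.

\section{Consistency and Bahadur efficiency under fixed alternatives}
The sum rule implies $D_m\le K$ for all distributions, however far they are from $\mathcal C$. This turns into a large deviation bound at every threshold. Write $\PP_0$ for probability under $H_0$.

\begin{theorem}\label{thm:ld}
For all $m\ge1$ and $t>0$,
\[
\limsup_{n\to\infty}\frac1n\log\PP_0(S_{n,m}\ge t)\le-t .
\]
\end{theorem}

Sanov's theorem does not apply directly, because the kernels are unbounded. The proof is given in Appendix \ref{app:ld}.

Let $P_{n,m}$ be the exact $p$-value of $S_{n,m}$, that is, $\PP_0(S_{n,m}\ge t)$ evaluated at the observed value $t$. To let the data choose $m$, we use a weighted version of the minimum $p$-value rule of \cite{BJ},
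\[
P_n=\min_{1\le m\le n/4}m(m+1)P_{n,m}.
\]
Since $\sum_m1/\{m(m+1)\}=1$, we have $\PP_0(P_n\le u)\le u$ for all $u\ge0$ and $n\ge4$.

\begin{theorem}\label{thm:eff}
Let $F\notin\mathcal C$ be any distribution on $\R$.
\begin{enumerate}
\item[a)] The test based on $S_{n,1}$ is consistent against $F$.
\item[b)] If $K(F)<\infty$, then for each $m$, almost surely,
\[
D_m(F)\le\liminf_{n\to\infty}\frac{-\log P_{n,m}}n\le\limsup_{n\to\infty}\frac{-\log P_{n,m}}n\le K(F).
\]
Thus the Bahadur efficiency of $S_{n,m}$ at $F$ is at least $D_m(F)/K(F)$. This ratio is positive and increases to $1$ as $m\to\infty$.
\item[c)] Whether or not $K(F)$ is finite, $-n^{-1}\log P_n\to K(F)$ almost surely. The test based on $P_n$ therefore has the optimal exact slope $2K(F)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $F$ has an atom, ties eventually occur and $K(F)=\infty$, so a) and c) hold. Assume that $F$ is continuous.

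The upper bounds in b) and c) are the Bahadur--Raghavachari inequality, whose short proof we recall. Let $k=\KL(F\|\mathrm C(\alpha,\beta))<\infty$, let $\Lambda_n$ be the corresponding log-likelihood ratio, and let $\delta>0$. Any valid $p$-value $P$ satisfies
\[
\PP_F\big(P\le e^{-n(k+2\delta)},\ \Lambda_n\le n(k+\delta)\big)\le e^{-n\delta}.
\]
Now apply the Borel--Cantelli lemma, use $\Lambda_n/n\to k$, and minimize over $(\alpha,\beta)$.

Suppose first that $F$ has finite energy in the sense of Appendix \ref{app:kernel}. This holds whenever $K(F)<\infty$. By Lemma \ref{lem:kernel} and the strong law for $U$-statistics, $S_{n,m}\to D_m(F)>0$ almost surely. For $0<t<D_m(F)$ we eventually have $P_{n,m}\le\PP_0(S_{n,m}\ge t)$. Theorem \ref{thm:ld} thus gives the lower bound in b), and also a). It further gives $\liminf(-n^{-1}\log P_n)\ge\sup_mD_m(F)$, and this supremum is $K(F)$ by Theorem \ref{thm:sum}.

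If the energy is infinite, then $K(F)=\infty$, and $S_{n,1}\to\infty$ almost surely by Lemma \ref{lem:kernel}. Theorem \ref{thm:ld} yields $-n^{-1}\log P_{n,1}\to\infty$, which proves a) and c) in this case.
\end{proof}

\begin{remark}
Optimal slopes have classically been obtained from likelihood ratios on increasingly fine partitions, see \cite{Tu}. Part b) is of a different kind. It guarantees an explicit share of the optimal slope to one fixed kernel, at every alternative with finite $K(F)$.

The inequality $D_m\le K$ is sharp. For the density $1+2\varepsilon\re\zeta^k$ on $\TT$, with $k\ge2$, we have $c_1=0$. Hence $K=\KL(\mu\|\sigma)=\varepsilon^2+O(\varepsilon^3)$, and Appendix \ref{app:null} shows that $D_m/K\to\lambda_{k,m}$ as $\varepsilon\to0$. So $S_{n,m}$ is locally Bahadur optimal in these directions for $2\le k\le2m+1$.
\end{remark}

\section{Examples}
We evaluate the lower bound $\Delta_1(F)/K(F)$ for the efficiency of the statistic \eqref{eq:fast}.

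\begin{enumerate}
\item \textbf{Cauchy mixtures.} Let $F$ be the equally weighted mixture of any two different Cauchy laws. Choose $\gamma$ to send their parameters $\alpha+i\beta$ to $\pm\sqrt v$, where $0<v<1$. Then $\mu$ has density $P_v(\zeta^2)$ and $c_1=0$. Moreover, $g(z)=vz/(1-vz^2)$ and $g'-g^2=v/(1-vz^2)^2$. Hence
\[
K(F)=-\log(1-v^2)=\sum_{k\ge1}\frac{v^{2k}}k,\qquad\Delta_1(F)=\sum_{k\ge1}\frac{3k}{4k^2-1}v^{2k}.
\]
The efficiency exceeds $3/4$ for all locations and scales of the two components.

\item \textbf{Normal distribution.} Let $U,V$ be independent and uniform on $(0,1)$. Applying Frullani's formula to \eqref{eq:cf} gives
\[
\Delta_1=3\,\E\big[2\log(3+U^2)-\log(2+U^2+V^2)\big]-6\log2 .
\]
Numerically, $\Delta_1\approx0.136$ and $K\approx0.183$, so the bound is about $0.74$.

\item \textbf{Uniform distribution.} Here $K=\log\{\pi(1+\beta^2)/(2\beta)\}-1$, where $\beta\arctan(1/\beta)=1/2$. Numerically, $K\approx0.467$ and $\Delta_1\approx0.334$, so the bound is about $0.72$.
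\end{enumerate}

\section{Outlook}
Several questions remain. For fixed $m$ we have bounded the exact slope of $S_{n,m}$ but have not computed it. For $m\ge2$, a formula as fast as \eqref{eq:fast} would be needed to make the data dependent test practical. Bahadur efficiency concerns small significance levels, and we make no claim about power at conventional levels in small samples. Finally, it is natural to ask for a version of \eqref{eq:sum} for the spherical Cauchy family. That model is still M\"obius invariant, but the complex analysis used here is not available.

\begin{thebibliography}{99}\small
\bibitem{Ba} R. R. Bahadur. \emph{Some Limit Theorems in Statistics}. SIAM, 1971.
\bibitem{BJ} R. H. Berk and D. H. Jones. Relatively optimal combinations of test statistics. \emph{Scand. J. Statist.}, 5:158--162, 1978.
\bibitem{BP} D. Bol\'on and D. Paindaveine. M\"obius-invariant goodness-of-fit tests for the spherical Cauchy model. arXiv:2607.24376, 2026.
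\bibitem{CL} E. Carlen and M. Loss. Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$. \emph{Geom. Funct. Anal.}, 2:90--104, 1992.
\bibitem{EEK} B. Ebner, L. Eid and B. Klar. Cauchy or not Cauchy? New goodness-of-fit tests for the Cauchy distribution. arXiv:2106.13073, 2021. \emph{Statist. Papers}, doi:10.1007/s00362-022-01382-0.
\bibitem{GNR} F. Gamboa, J. Nagel and A. Rouault. On some gateways between sum rules. arXiv:2301.09473, 2023.
\bibitem{GL} W. Guo and L.-H. Lim. Statistics of the Shepp $p$-product. arXiv:2611.03282, 2026.
\bibitem{GH} N. G\"urtler and N. Henze. Goodness-of-fit tests for the Cauchy distribution based on the empirical characteristic function. \emph{Ann. Inst. Statist. Math.}, 52:267--286, 2000.
\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.
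\bibitem{Li} V. V. Litvinova. Two criteria of goodness of fit for the Cauchy distribution that are based on characterizations. \emph{J. Math. Sci.}, 127:1752--1756, 2005.
\bibitem{MZ} M. Mahdizadeh and E. Zamanzade. New goodness of fit tests for the Cauchy distribution. \emph{J. Appl. Stat.}, 44:1106--1121, 2017.
\bibitem{MT} M. Matsui and A. Takemura. Empirical characteristic function approach to goodness-of-fit tests for the Cauchy distribution with parameters estimated by MLE or EISE. \emph{Ann. Inst. Statist. Math.}, 57:183--199, 2005.
\bibitem{Mc} P. McCullagh. M\"obius transformation and Cauchy parameter estimation. \emph{Ann. Statist.}, 24:787--808, 1996.
\bibitem{Me} S. G. Meintanis. Goodness-of-fit tests for Cauchy distributions derived from the empirical characteristic function. \emph{Statistica}, 61:279--288, 2001.
\bibitem{MMO} S. G. Meintanis, B. Milo\v{s}evi\'c and M. Obradovi\'c. Bahadur efficiency for certain goodness-of-fit tests based on the empirical characteristic function. arXiv:2201.08604, 2022.
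\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{OPS} B. Osgood, R. Phillips and P. Sarnak. Extremals of determinants of Laplacians. \emph{J. Funct. Anal.}, 80:148--211, 1988.
\bibitem{Ra} M. Raghavachari. On a theorem of Bahadur on the rate of convergence of test statistics. \emph{Ann. Math. Statist.}, 41:1695--1699, 1970.
\bibitem{Se} R. J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem{Ta} E. Taufer. On a goodness of fit test for the Cauchy distribution. arXiv:1611.06129, 2016.
\bibitem{Tu} G. Tusn\'ady. On asymptotically optimal tests. \emph{Ann. Statist.}, 5:385--393, 1977.
\bibitem{VA} W. Van Assche. A random variable uniformly distributed between two independent random variables. \emph{Sankhy\=a A}, 49:207--211, 1987.
\end{thebibliography}

\appendix
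\section{Proofs}
\subsection{Properties of the kernels}\label{app:kernel}
Throughout the appendix, $\zeta_l=(X_l-i)/(X_l+i)$ has law $\mu$, and we also write $D_m(\mu)$ for $D_m(F)$. Constants $C$ depend only on the degree of the kernel. Let
\[
G(\zeta,\zeta')=\log\frac4{|\zeta-\zeta'|},\qquad G_\varepsilon=G\,\mathbf 1\{|\zeta-\zeta'|<\varepsilon\},\qquad\eta(\varepsilon)=\int_{|\zeta-1|<\varepsilon}e^{G(1,\zeta)/2}\dd\sigma(\zeta),
\]
where $0<\varepsilon<1$. Then $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. We say that $F$ has finite energy if $\iint G\dd\mu\dd\mu<\infty$. Balls in $\TT$ refer to the Euclidean distance, so a ball of radius $2\varepsilon$ has $\sigma$-measure at most $\varepsilon$.

\begin{lemma}\label{lem:energy}
If $\KL(\mu\|\sigma)\le t$, then
\[
\iint G_\varepsilon\dd\mu\dd\mu\le\frac{2t(t+\log2)}{\log(1/\varepsilon)}+2\eta(\varepsilon).
\]
In particular, $K(F)<\infty$ implies finite energy.
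\end{lemma}

\begin{proof}
Let $B$ be a ball of radius $\varepsilon$. Passing to the partition $\{B,B^c\}$ can only decrease the divergence, so $\mu(B)\log(1/\varepsilon)\le t+\log2$. Let $f=\mathrm d\mu/\mathrm d\sigma$ and $\psi=f\log f-f+1\ge0$, so that $\int\psi\dd\sigma\le t$. Young's inequality gives
\[
f(\zeta')G(\zeta,\zeta')\le2\psi(\zeta')+2e^{G(\zeta,\zeta')/2}.
\]
Integrate this over $\{|\zeta-\zeta'|<\varepsilon\}$ with respect to $\mu(\mathrm d\zeta)\sigma(\mathrm d\zeta')$. The last assertion follows because ratios of Cauchy densities are bounded.
\end{proof}

\begin{lemma}\label{lem:kernel}
\begin{enumerate}
\item[a)] $H_j$ is invariant under M\"obius automorphisms of $\HH$. As a function of distinct points of $\TT$, it is continuous and satisfies $|H_j|\le C\sum_{s<l}G(\zeta_s,\zeta_l)$.
\item[b)] If $F$ has finite energy, then $H_j(X_1,\ldots,X_{4j})$ is integrable with mean $\Delta_j(F)$.
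\item[c)] If $F$ is continuous with infinite energy, then $S_{n,1}\to\infty$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w=2j$. By polarization, a symmetric kernel is determined by its means under all finitely supported laws. Hence $R_w$ inherits translation invariance from $\kappa_w$. By \eqref{eq:mob}, $H_j$ is invariant. It also equals the corresponding integral over $\DD$, with arguments $v_s=1/(\zeta_s-z)$ and weight $(1-|z|^2)^{2w-2}$.

We have $|R_w(v_1,\ldots,v_w)|\le C\sum_s|v_s|^w$ and $(1-|z|^2)|v_s|\le2$. The modulus of the integrand is therefore at most
\[
C\sum_{s\le w<l}\frac1{|\zeta_s-z|\,|\zeta_l-z|}.
\]
Each summand has integral at most $CG(\zeta_s,\zeta_l)$ over $\DD$. The summands stay bounded in $L^{3/2}(\DD)$ as long as the points stay apart, so continuity follows from uniform integrability. This proves a), and Fubini's theorem gives b).

For c), note from \eqref{eq:h} that $h(\rho)+3\ge-\frac34\log\{\rho(1-\rho)\}\ge0$. For any labelling of four points, the ratio $|\zeta_1-\zeta_3||\zeta_2-\zeta_4|/(|\zeta_1-\zeta_2||\zeta_3-\zeta_4|)$ is one of $\rho^{\pm1}$, $(1-\rho)^{\pm1}$ and $(\rho/(1-\rho))^{\pm1}$. It is thus at most $1/\{\rho(1-\rho)\}$. Choose $\varepsilon$ such that all balls of radius $\varepsilon$ have $\mu$-mass at most $1/2$. Conditioning on $\zeta_1,\zeta_2$ gives
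\[
\E h(\rho)+3\ge\frac3{16}\,\E\log^+\frac{\varepsilon^2}{2|\zeta_1-\zeta_2|}=\infty .
\]
Apply the strong law for $U$-statistics to $\min(h,L)$ and let $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:null}}\label{app:null}
By invariance, we may take the $\zeta_l$ to be uniform. Write $S_{n,m}$ as a $U$-statistic with a symmetric kernel $H$ of degree $r=4m$. By Lemma \ref{lem:kernel}, $H$ is square integrable and rotation invariant, and it has mean zero. Thus $\E[H\mid\zeta_1]=0$. The limit theorem for degenerate $U$-statistics \cite[Section 5.5.2]{Se} states that
\[
nS_{n,m}\overset{\mathcal D}{\longrightarrow}\binom r2\sum_\nu e_\nu(Z_\nu^2-1).
\]
Here the $Z_\nu$ are independent standard normal variables, and the $e_\nu$ are the eigenvalues on $L^2(\sigma)$ of the kernel $\E[H\mid\zeta_1,\zeta_2]$. This kernel is symmetric and rotation invariant, and it annihilates constants. Its remaining eigenfunctions are $\re\zeta^k$ and $\im\zeta^k$, $k\ge1$, with a common eigenvalue $\tilde e_k$. The limit is therefore $\sum_k\lambda_k(E_k-1)$, where $\lambda_k=2\binom r2\tilde e_k$.

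Now let $\mathrm d\mu=(1+2\varepsilon\re\zeta^k)\dd\sigma$. On the one hand,
\[
D_m(\mu)=\int H\dd\mu^{\otimes r}=\lambda_k\varepsilon^2+O(\varepsilon^3).
\]
On the other hand, $a(z)=\varepsilon z^k$. By \eqref{eq:coef}, $\kappa_w(1/(\zeta-z))$ is a polynomial in $\varepsilon$ and $z$ that vanishes at $\varepsilon=0$. Its term linear in $\varepsilon$ is $\varepsilon\binom{k-1}{w-1}z^{k-w}$ if $k\ge w$, and zero otherwise. Hence
\[
\lambda_k=\sum_{j\le\min(m,k/2)}\frac{2(4j-1)(k-1)!^2}{(k+2j-1)!\,(k-2j)!}.
\]
In particular, $\lambda_1=0$. For $k\ge2$, put $\Pi_j=\prod_{s=0}^{2j-1}(k-2-s)/(k+s)$, with $\Pi_0=1$. The $j$th summand equals $\Pi_{j-1}-\Pi_j$, because
\[
(k+2j-1)(k+2j-2)-(k-2j)(k-2j-1)=2(4j-1)(k-1).
\]
For $2j>k$, both $\Pi_{j-1}$ and $\Pi_j$ vanish. The sum telescopes to $1-\Pi_m=\lambda_{k,m}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:ld}}\label{app:ld}
Let the $\zeta_l$ be uniform, with empirical measure $\widehat\mu_n$, and let $H$ and $r$ be as above. Multiply $H$ by a continuous $[0,1]$-valued function of the smallest distance between its arguments, equal to zero below $\varepsilon/2$ and to one above $\varepsilon$. The result $H^\varepsilon$ is bounded and continuous on $\TT^r$, so $V_\varepsilon(\mu)=\int H^\varepsilon\dd\mu^{\otimes r}$ is weakly continuous.

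The closest pair of arguments has the largest value of $G$. Lemma \ref{lem:kernel} therefore gives $|H-H^\varepsilon|\le C\sum_{s<l}G_\varepsilon(\zeta_s,\zeta_l)$. It follows that
\begin{align}
|S_{n,m}-V_\varepsilon(\widehat\mu_n)|&\le C\,\Gamma_{n,\varepsilon}+O(1/n),\qquad\Gamma_{n,\varepsilon}=\frac1{n^2}\sum_{s<l\le n}G_\varepsilon(\zeta_s,\zeta_l),\label{eq:a1}\\
|D_m(\mu)-V_\varepsilon(\mu)|&\le C\iint G_\varepsilon\dd\mu\dd\mu\qquad\text{if }\KL(\mu\|\sigma)<\infty.\label{eq:a2}
\end{align}
The $O(1/n)$ term is deterministic for fixed $\varepsilon$. Fix $\delta>0$. We claim that, for all small $\varepsilon$,
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}\frac1n\log\PP_0(C\,\Gamma_{n,\varepsilon}\ge\delta)\le-t .
\end{equation}

Choose $p\in(0,1)$ with $\delta/(2Cp)\ge t+\log2$. Let $\mathcal A_l$ be the event that every ball of radius $\varepsilon$ contains at most $pn$ of the points $\zeta_1,\ldots,\zeta_l$. If $\mathcal A_n$ fails, some point has more than $pn-1$ others within distance $2\varepsilon$. A union bound gives
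\[
\PP_0(\mathcal A_n^c)\le n2^n\varepsilon^{pn-1}.
\]
Put $Y_l=\mathbf 1_{\mathcal A_{l-1}}(2pn)^{-1}\sum_{s<l}G_\varepsilon(\zeta_s,\zeta_l)$. On $\mathcal A_{l-1}$, at most $pn$ summands are non-zero, so convexity yields
\[
e^{Y_l}\le1+\frac1{pn}\sum_{s<l}\big(e^{G_\varepsilon(\zeta_s,\zeta_l)/2}-1\big).
\]
Consequently, $\E[e^{Y_l}\mid\zeta_1,\ldots,\zeta_{l-1}]\le1+\eta(\varepsilon)/p\le2$ for small $\varepsilon$. On $\mathcal A_n$ we have $\sum_lY_l=n\Gamma_{n,\varepsilon}/(2p)$. By Markov's inequality,
\[
\PP_0(C\,\Gamma_{n,\varepsilon}\ge\delta)\le n2^n\varepsilon^{pn-1}+2^ne^{-n\delta/(2Cp)}.
\]
This proves \eqref{eq:claim} once $p\log(1/\varepsilon)\ge t+\log2$.

By \eqref{eq:a2} and Lemma \ref{lem:energy}, we may also take $\varepsilon$ so small that $|D_m(\mu)-V_\varepsilon(\mu)|\le\delta$ whenever $\KL(\mu\|\sigma)\le t$. Consider any $\mu$ in the closed set $\{V_\varepsilon\ge t-2\delta\}$. Either $\KL(\mu\|\sigma)>t$, or Theorem \ref{thm:sum} gives
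\[
\KL(\mu\|\sigma)\ge D_m(\mu)\ge t-3\delta .
\]
Sanov's theorem now shows that
\[
\limsup_{n\to\infty}\frac1n\log\PP_0\big(V_\varepsilon(\widehat\mu_n)\ge t-2\delta\big)\le-(t-3\delta).
\]
For large $n$, \eqref{eq:a1} shows that $S_{n,m}\ge t$ implies $V_\varepsilon(\widehat\mu_n)\ge t-2\delta$ or $C\,\Gamma_{n,\varepsilon}\ge\delta$. Combine the last bound with \eqref{eq:claim} and let $\delta\downarrow0$.\hfill$\square$

\end{document}
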